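# Decision boundaries of deep ReLU networks and their identifiability from labels alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with parameters $\theta$ realizes a function $R_\theta$, but a classifier only reveals the sign of this function. We show that the sign is enough to identify the network. Consider a generic network of any depth in which any four hidden neurons, taken from one layer or from two consecutive layers, vanish together somewhere on the decision boundary. We prove that every network with the same labels and no more weights has the same architecture and the same parameters, up to permutations and rescalings. Randomly initialized networks satisfy the condition with high probability when the input dimension and the widths exceed a polynomial in the depth times the logarithm of the number of neurons. At fixed depth, with input dimension and widths equal to $n$, the labels on a ball of radius $O(\sqrt{\log n})$ around one input of norm $\sqrt n$ determine the whole network, and this order is optimal. Finally, we show that a number of well-placed labels independent of $\varepsilon$ determines the parameters to accuracy $\varepsilon$.

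## 1. Introduction

Whether the behavior of a neural network determines its parameters matters for interpretation, for teacher–student learning and for the protection of deployed models. The theory of this question for ReLU networks assumes that real-valued outputs are observed. A classifier provides much less: one sees a single level set of the output, and none of its values or slopes. In this paper we show that this level set typically contains the entire network. To our knowledge, this is the first such uniqueness theorem for deep ReLU networks.

### Identifiability from real values

Fefferman [1] proved that generic deep $\tanh$ networks are determined by their realization. For the ReLU, Stock and Gribonval [2] characterized the shallow networks that are identifiable from a bounded set, and identified their architecture. In the deep case they obtained local results, and asked about global identifiability, finite samples and stability. Rank tests for local identifiability followed in [3].

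Rolnick and Kording [4] reconstruct deep networks from pairwise intersections of the zero sets of neurons. Other sufficient conditions appear in [5, 6, 7]. Grillo and Montúfar [8] proved that every architecture with input and hidden widths at least two has an open set of identifiable parameters, and asked how large the identifiable set is. All these works use the values of the realization. For ReLU networks, these values show where the function is not differentiable. Labels only show the trace of that set on one hypersurface.

### Extraction from labels

Cryptanalytic attacks that use only labels were developed by Chen et al. [9] and Carlini et al. [10]. The latter exploit *dual points*, where the decision boundary meets the zero set of a neuron, and we use these points too. These attacks are analyzed under working assumptions and validated experimentally. Our purpose is to exclude every competing network, including degenerate ones and those of a different depth.

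### Tools

The local cubical structure of generic networks is known from Grigsby and Lindsey [11] and Masden [12], and we reprove what we need. Transferring genericity to an unknown competitor by a dimension count is familiar in rigidity theory [13]. The near-linearity of random networks on small balls underlies work on adversarial examples [14]. The main new step is to differentiate the true biases with respect to the biases of the competitor.

Section 2 states the results. Section 3 describes the boundary locally, Section 4 proves the identifiability theorem, and Section 5 treats random networks.

## 2. General setting and main results

We follow the notation of [2]. An architecture has nonempty layers $N_0,\dots,N_L$, with $|N_0|=d$ and a single output, $N_L=\{\eta\}$. The set $E$ consists of all edges between consecutive layers. The set of hidden neurons is $H$, and $\bar H=H\cup\{\eta\}$. A parameter $\theta=(w,b)\in\mathbb R^{E}\times\mathbb R^{\bar H}$ defines pre-activations
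$$z_\nu=b_\nu+\sum_{\mu}w_{\mu\to\nu}\,y_\mu ,$$
where $y_\mu=x_\mu$ for inputs and $y_\mu=\mathrm{ReLU}(z_\mu)$ for hidden neurons. The realization is $R_\theta=z_\eta$, and the decision boundary is $Z_\theta=\{x:R_\theta(x)=0\}$. The network to be identified has $L\ge2$. Primes refer to a competing network.

### 2.1. Labels and their invariances

A rescaling at $\nu\in\bar H$ multiplies its incoming weights and its bias by some $\lambda>0$, and divides its outgoing weights, if any, by $\lambda$. We write $\theta'\approx\theta$ if the two parameters have the same architecture and differ by rescalings and by permutations within hidden layers. This is the permutation-scaling (PS) equivalence of [2], extended by a positive factor on the output.

**Definition 1.** A parameter $\theta'$ has *the same labels* as $\theta$ on $\mathcal X\subseteq\mathbb R^d$ if $R_\theta R_{\theta'}>0$ on $\mathcal X\setminus Z_\theta$. We call $\theta$ *label-identifiable from $\mathcal X$* if this implies $\theta'\approx\theta$, for every $\theta'$ on every architecture with $d$ inputs and $|E'|\le|E|$.

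Some bound on the competitor is needed, since useless neurons can always be added. If $\mathcal X\not\subseteq Z_\theta$, label-identifiability implies PS-identifiability from the values of $R_\theta$ on $\mathcal X$.

### 2.2. A geometric condition for identifiability

**Definition 2.** A parameter $\theta$ is *exposed* in an open set $\Omega$ if each hidden layer has at least three neurons, and any set of at most four hidden neurons, taken from one layer or from two consecutive layers, has a common zero of its pre-activations in $Z_\theta\cap\Omega$.

**Theorem 1.** *For each architecture there is a nonzero polynomial $\Delta$ with the following property. If $\Delta(\theta)\neq0$ and $\theta$ is exposed in an open set $\Omega$, then $\theta$ is label-identifiable from $\Omega$.*

The proof is in Section 4. The set $\Omega$ need not be connected, and the competitor is not assumed to be generic. The condition can be met at every depth, as shown in Appendix A.

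**Lemma 1.** *If $d\ge5$ and all hidden widths are at least $10$, the set of parameters exposed in $\mathbb R^d$ has nonempty interior.*

### 2.3. Identifiability of random networks

Draw all parameters independently, with the weights into layer $\ell$ distributed as $\mathcal N(0,2/|N_{\ell-1}|)$, as in [15], and the biases as $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Put $n=\min_{0\le\ell<L}|N_\ell|$.

**Theorem 2.** *There are $c,C>0$, depending only on $\sigma$, such that the following holds. Fix $x_0$ with $\|x_0\|_2\le\sqrt d$, and $0<r\le L^{-2}$. With probability at least*
$$1-C\,|H|^4\exp\!\big(-c\,r^2n/L^5\big),$$
*the parameter $\theta$ is exposed in, and label-identifiable from, the open Euclidean ball of center $x_0$ and radius $r\sqrt d$.*

The proof is in Section 5. Taking $r=L^{-2}$, it suffices that $n\ge C'L^9\log|H|$. No ordering of the widths is required.

**Remark 1.** At fixed depth, the theorem is sharp in two respects.

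- The logarithmic lower bound on the widths cannot be weakened in general. A neuron that follows a hidden layer of width $m$ has negative bias and negative incoming weights with probability $2^{-m-1}$, and it is then never active.
- If $d$ and all hidden widths equal $n$, a radius $C'\sqrt{\log n}$ suffices, whereas a radius $R=c'\sqrt{\log n}$ with $c'$ small does not. Indeed, the incoming weights $w$ and bias $b$ of a first-layer neuron satisfy $\|w\|_2\le2$, $\langle w,x_0\rangle\le0$ and $b<-2R$ with probability at least $n^{-1/2}$ for large $n$. With high probability, some neuron is therefore inactive on the whole ball.

### 2.4. Stability from finitely many labels

Let $e_d$ be the last vector of the canonical basis.

**Theorem 3.** *For almost every $\theta$ and every open set $\Omega$ in which $\theta$ is exposed, there are $C,\varepsilon_0>0$ and a set $P\subset Z_\theta\cap\Omega$ with*
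$$|P|\le65\Big(|E|+\sum_{\ell=1}^{L-1}|N_\ell|^2\Big)$$
*such that the following holds for $0<\varepsilon<\varepsilon_0$. If $\theta'$ has the same architecture as $\theta$ and the same labels at the points $p\pm\varepsilon e_d$, $p\in P$, then $\theta'\approx\theta''$ for some $\theta''$ with $\|\theta''-\theta\|\le C\varepsilon$.*

The proof is in Appendix B. The competitor ranges over the entire parameter space. When $d$ and the hidden widths are comparable, the number of labels is linear in the number of weights.

### 2.5. An outline of the analysis

Each flat piece of the boundary reveals an affine piece of $R_\theta$ up to an unknown factor, and a priori these factors are unrelated. We first show that the coordinates of $\theta$ are nevertheless rational functions of those of any competitor $\theta'$. This forces $\theta'$ to be generic, so that we can differentiate with respect to its biases. The derivative with respect to the output bias shows that all the unknown factors are equal. The derivatives with respect to the hidden biases form a triangular system, which matches the neurons of the two networks from the output backwards. The weights are then compared from the input forwards.

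### 2.6. Discussion

*Several classes.* Suppose the label is the index of the largest of several outputs. Theorem 1 applies to the difference of two outputs, on the open set where both exceed all others. If this difference is exposed there, the interface between the two classes determines all hidden layers.

*Limitations.* Exposure is sufficient, and we do not claim that it is necessary. For generic deep networks it requires $d\ge5$. The polynomial $\Delta$ and the constants in Theorem 3 are not explicit, the set $P$ depends on $\theta$, and the powers of $L$ in Theorem 2 are not optimized. Our results concern uniqueness and do not provide an efficient extraction algorithm.

## 3. Local geometry of the decision boundary

### 3.1. Generic parameters

Call $\theta$ *generic* if some rescaling of it has coordinates that are algebraically independent over $\mathbb Q$. Almost every parameter is generic. A nonzero integer polynomial whose vanishing is invariant under rescalings cannot vanish at a generic parameter.

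Call $\theta$ *normalized* if, for each $\nu\in\bar H$, the first nonzero entry of $(w_{\bullet\to\nu},b_\nu)$, if there is one, is $\pm1$. Any parameter can be normalized by rescaling its layers in order. We write $\mathbb Q(\theta)$ and $\mathbb Q(w)$ for the fields generated by all coordinates and by the weights.

**Fact 1.** *If $\theta$ is normalized, then $\mathbb Q(\theta)$ has transcendence degree at most $|E|$, with equality if and only if $\theta$ is generic. In that case the first incoming weight of each neuron is $\pm1$. The other $|E|$ coordinates, which include all biases and which we call free, are algebraically independent.*

*Proof.* Each neuron of $\bar H$ has at least one rational coordinate, and at least two if its first weight is zero. This gives the bound and the description of the equality case. When all first weights are $\pm1$, the rescaling of $\theta$ by factors $(\lambda_\nu)_{\nu\in\bar H}$ generates the field $\mathbb Q(\theta,\lambda)$. Its coordinates are thus independent exactly when the free coordinates and the $\lambda_\nu$ are jointly independent. ∎

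For a pattern $a\in\{0,1\}^H$, let $z^a_\nu$ be the affine function obtained by replacing the ReLU at each neuron $\mu$ with multiplication by $a_\mu$. Let $c^a_{\mu\nu}$ be the sum of the products of weights along the paths from $\mu$ to $\nu$ whose interior neurons are active in $a$. We set $c^a_{\mu\nu}=0$ unless $\nu$ lies in a later layer than $\mu$. As in the path expansion of [2], the slope of $z_\nu^a$ is a polynomial in the weights, and its offset is
$$z^a_\nu(0)=b_\nu+\sum_{\mu\in H\text{ earlier than }\nu}a_\mu\,c^a_{\mu\nu}\,b_\mu. \tag{1}$$

### 3.2. Facets around a point

Fix $p\in Z_\theta$ and put $T=T(p)=\{\nu\in H:z_\nu(p)=0\}$. The point is *regular* if $T=\emptyset$. For $S\subseteq T$, consider the pattern whose active neurons are those of $S$ and those with $z_\nu(p)>0$. Write $u^S_\nu$ and $c^S_{\mu\nu}$ for its affine functions and path sums, omitting $S$ when it is empty. Switching on $\nu\in T\setminus S$ gives
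$$u_\alpha^{S+\nu}=u_\alpha^S+c^S_{\nu\alpha}\,u^S_\nu, \tag{2}$$
where $S+\nu=S\cup\{\nu\}$. Let $U$ be a ball around $p$ on which the hidden neurons outside $T$ keep their signs. The *facets* at $p$ are the sets
$$F_S=\{x\in Z_\theta\cap U:\ z_\nu(x)\ge0\text{ for }\nu\in S,\ \ z_\nu(x)\le0\text{ for }\nu\in T\setminus S\}.$$

**Lemma 2.** *Let $\theta$ be generic.*

a) *For each $S$, the functions $u_\nu^S$, $\nu\in T+\eta$, have linearly independent slopes.*

b) *Every vector in $\{-,0,+\}^{T+\eta}$ is the sign vector of $(z_\nu)_{\nu\in T+\eta}$ at points arbitrarily close to $p$.*

c) *Every hidden layer has a neuron with $z_\nu(p)>0$. Hence $c^S_{\mu\nu}\neq0$ whenever $\nu$ is later than $\mu$.*

d) *The facets span the pairwise distinct hyperplanes $\{u^S_\eta=0\}$, and*
$$\dim(F_{S_1}\cap F_{S_2})=d-1-|S_1\triangle S_2|.$$

*Proof.* We may assume that the coordinates of $\theta$ are algebraically independent. If the slopes in a) were dependent, they would satisfy a relation with coefficients in $\mathbb Q(w)$. The functions all vanish at $p$, so their offsets would satisfy the same relation. By (1), the bias of a latest neuron in the relation would appear with a nonzero coefficient. This contradicts independence and proves a).

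By induction on the layers, the set of $x\in U$ where $z_\nu\ge0$ on $S$ and $z_\nu\le0$ on $T\setminus S$ is also defined by the same inequalities on the $u^S_\nu$, and $z_\nu=u_\nu^S$ on this set. Together with a), this gives b). It also shows that $F_S$ is the intersection of $U$ with an orthant of $\{u^S_\eta=0\}$, and gives the dimension formula.

By a), $u_\eta$ is not constant, which proves the first claim of c). The path sums in c) are then nonzero polynomials.

Finally, switch on the neurons of $S$ from the latest to the earliest. By (2) and c), the expansion of $u^S_\eta$ in the independent family $(u_\nu)_{\nu\in T+\eta}$ has support exactly $S+\eta$. So the hyperplanes are distinct. ∎

If $\nu\neq\tilde\nu$ belong to $T\setminus S$ and lie in the same layer, then (2) and Lemma 2 give
$$\operatorname{span}\big(u_\eta^S,u_\eta^{S+\nu}\big)\cap\operatorname{span}\big(u_\eta^{S+\tilde\nu},u_\eta^{S+\tilde\nu+\nu}\big)=\mathbb R\,u^S_\nu. \tag{3}$$
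Indeed, the two planes are spanned by $u_\nu^S$ together with $u^S_\eta$ and with $u^S_\eta+c^S_{\tilde\nu\eta}u^S_{\tilde\nu}$, respectively. The same identity holds for the slopes.

### 3.3. Comparing two networks at a point

Suppose that $\theta$ and $\theta'$ are generic and have the same boundary near $p$. By Lemma 2d), they have the same facets near $p$, and the correspondence $S\mapsto S'$ preserves Hamming distance. An isometry between cubes permutes and flips coordinates. So there are a bijection $\pi:T(p)\to T'(p)$ and a set $S_0$ such that
$$S'=\pi(S)\triangle S_0,\qquad \mathbb R\,u'^{\,S'}_\eta=\mathbb R\,u^S_\eta. \tag{4}$$

**Lemma 3.** *If $T(p)$ consists of three neurons from one layer, then so does $T'(p)$, and $u'_{\pi(\nu)}$ is a nonzero multiple of $u_\nu$ for each $\nu\in T(p)$.*

*Proof.* For $\nu\in T(p)$, the four planes $\operatorname{span}(u^S_\eta,u^{S+\nu}_\eta)$ with $\nu\notin S$ all contain $u_\nu$. By (3), their intersection is $\mathbb Ru_\nu$. By (4), they are also the four planes associated with $\pi(\nu)$. It therefore suffices to show that $T'(p)$ lies in one layer.

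Otherwise write $T'(p)=\{\alpha,\beta,\kappa\}$, with $\kappa$ latest and $\alpha$ strictly earlier than $\kappa$. The planes associated with $\kappa$ are $\operatorname{span}(u'^{\,S}_\eta,u'^{\,S}_\kappa)$ for $S\subseteq\{\alpha,\beta\}$, and they share a nonzero vector $su'_\eta+tu'_\kappa$. Taking $S=\{\alpha\}$ and $S=\{\beta\}$, we obtain from (2) and Lemma 2a) that
$$s\,c'_{\alpha\eta}+t\,c'_{\alpha\kappa}=0=s\,c'_{\beta\eta}+t\,c'_{\beta\kappa}.$$
Thus $c'_{\alpha\kappa}c'_{\beta\eta}-c'_{\alpha\eta}c'_{\beta\kappa}=0$.

Since $u'_\kappa$ and $u'_\eta$ have independent slopes, each hidden layer before that of $\kappa$ has at least two active neurons at $p$. With Lemma 2c), this gives vertex-disjoint paths from $\alpha$ to $\kappa$ and from $\beta$ to $\eta$ whose interior neurons are active. With weight $1$ on these paths and $0$ elsewhere, the determinant above equals $1$. It is therefore a nonzero polynomial, which contradicts the genericity of $\theta'$. ∎

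## 4. Analyzing identifiability from labels

In this section $\theta$ is generic, normalized and exposed. By Lemma 2b), we can choose the following points of $Z_\theta$, which we call *witnesses*:

- for each pair of neurons in a hidden layer, a point where $T(p)$ consists of this pair and a third neuron of the layer;
- for each edge $\mu\to\nu$ between hidden neurons, where $\mu$ is not the first neuron $\mu_0$ of its layer, a point where $T(p)=\{\mu_0,\mu,\nu,\tilde\nu\}$, with $\tilde\nu$ another neuron in the layer of $\nu$.

Let $\Omega$ be any open set containing the witnesses. By Lemma 2b), every subset of these sets $T(p)$ also occurs at some point of $Z_\theta\cap\Omega$. In particular, so does every pair of hidden neurons in equal or consecutive layers.

### 4.1. The competitor is generic

**Lemma 4.** *Let $\theta'$ be normalized, with $|E'|\le|E|$. Assume that the equation of each facet of $Z_\theta$ in $\Omega$ is a multiple of $z'^{\,a}_\eta$ for some pattern $a$. Then $\theta'$ is generic,*
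$$\mathbb Q(w)\subseteq\mathbb Q(w'),\qquad \mathbb Q(\theta)\subseteq\mathbb Q(\theta'),$$
*and the second extension is algebraic.*

*Proof.* Put $K=\mathbb Q(\theta')$ and $K_0=\mathbb Q(w')$. By assumption, each line $\mathbb Ru^S_\eta$ is defined over $K$, and its line of slopes is defined over $K_0$. Sums and intersections preserve fields of definition, so the same holds for the lines $\mathbb Ru_\nu^S$ in (3). We show, layer by layer, that the weights of $\theta$ lie in $K_0$ and its biases in $K$.

For $\nu\in N_1$ we have $u_\nu=z_\nu$. The claim follows from (3), since the first weight is $\pm1$.

Let $\nu\in N_\ell$ with $\ell\ge2$, and let $\mu\in N_{\ell-1}\setminus\{\mu_0\}$. Take a point with $T=\{\mu_0,\mu,\nu,\tilde\nu\}$, or with $T=\{\mu_0,\mu\}$ if $\nu=\eta$. By induction, $u_\mu$ has coefficients in $K$ and slope in $K_0^d$. By (2),
$$u_\mu=u_\nu^{\{\mu\}}/w_{\mu\to\nu}-u_\nu/w_{\mu\to\nu}.$$
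This is the unique decomposition of $u_\mu$ along two distinct lines defined over $K$. So $u_\nu/w_{\mu\to\nu}$ has coefficients in $K$. The same argument for slopes shows that its slope is in $K_0^d$. This also applies to $\mu_0$, and $w_{\mu_0\to\nu}=\pm1$. Hence $w_{\mu\to\nu}\in K_0$ for every $\mu$, and $u_\nu(0)\in K$. By (1), $b_\nu\in K$.

The remaining claims follow from Fact 1, since $\mathbb Q(\theta)$ has transcendence degree $|E|\ge|E'|$. ∎

The next three subsections prove the following result.

**Theorem 4.** *Let $\theta'$ be generic, with $|E'|\le|E|$ and $Z_{\theta'}\cap\Omega=Z_\theta\cap\Omega$. Then $R_{\theta'}=\rho R_\theta$ for a constant $\rho\neq0$, and $\theta'\approx\theta$ if $\rho>0$.*

### 4.2. All facets carry the same factor

Normalize $\theta'$. By (4), Lemma 4 applies. The field $\mathbb Q(\theta')$ is the field of rational functions in the free coordinates of $\theta'$. For $\alpha\in\bar H'$, let $\partial_\alpha$ be the partial derivative with respect to $b'_\alpha$. It vanishes on $\mathbb Q(w')$, hence on the weights of both networks. Define
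$$\delta^\alpha=(\partial_\alpha b_\nu)_{\nu\in\bar H}\in\mathbb R^{\bar H}.$$
These vectors are linearly independent. Indeed, a linear relation gives a derivation $\sum_\alpha t_\alpha\partial_\alpha:\mathbb Q(\theta')\to\mathbb R$ that vanishes on $\mathbb Q(\theta)$. It then vanishes on the algebraic extension $\mathbb Q(\theta')$, so every $t_\alpha$ is zero.

Suppose that $z'^{\,a'}_\kappa=\lambda z^a_\nu$ for two nonconstant affine pieces. Then $\lambda$ is a ratio of slope coordinates, so $\lambda\in\mathbb Q(w')$. Differentiating the offsets (1) gives
$$\mathbf 1_{\alpha=\kappa}=\lambda\Big(\delta^\alpha_\nu+\sum_{\mu\text{ earlier than }\nu}a_\mu c^a_{\mu\nu}\,\delta^\alpha_\mu\Big)\quad\text{whenever $\alpha$ is not earlier than $\kappa$.} \tag{5}$$

**Lemma 5.** *We have $\delta^\eta_\nu=0$ for all $\nu\in H$. There is a single constant $\rho\neq0$ such that $u'^{\,S'}_\eta=\rho\,u^S_\eta$ in (4), at every point of $Z_\theta\cap\Omega$.*

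*Proof.* By Lemma 3, every $\nu\in H$ has an affine piece proportional to a piece of a hidden neuron $\kappa$ of $\theta'$. For $\alpha=\eta$, the left side of (5) is then zero. Induction on the layers gives $\delta^\eta_\nu=0$.

Now let $u'^{\,S'}_\eta=\lambda u_\eta^S$. Equation (5) with $\alpha=\kappa=\eta$ and $\nu=\eta$ reads $1=\lambda\delta^\eta_\eta$. So $\lambda$ does not depend on the facet. ∎

### 4.3. Matching the neurons

Call $q\in Z_\theta\cap\Omega$ a *dual point* of $\nu$ if $T(q)=\{\nu\}$. Then $T'(q)=\{\kappa\}$ for some $\kappa$, and we write $\nu\leftrightarrow\kappa$. Subtracting the two facet equations at $q$ and using Lemma 5, we find that
$$z'_\kappa=\lambda z_\nu\quad\text{near }q,\qquad\lambda\ne0. \tag{6}$$
Both functions are affine near $q$, so (5) applies. At this stage, $\kappa$ and $\lambda$ may depend on $q$.

**Lemma 6.** *Let $\mu\ne\nu$ be hidden neurons in equal or consecutive layers. There are distinct neurons $\alpha,\kappa$ with $\mu\leftrightarrow\alpha$ and $\nu\leftrightarrow\kappa$, such that $\alpha$ is earlier than, level with, or later than $\kappa$ according as $\mu$ is earlier than, level with, or later than $\nu$.*

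*Proof.* Take $p$ with $T(p)=\{\mu,\nu\}$, and put $\alpha=\pi(\mu)$ and $\kappa=\pi(\nu)$. Points in the relative interiors of $F_\emptyset\cap F_{\{\mu\}}$ and $F_\emptyset\cap F_{\{\nu\}}$ give the two relations. The differences
$$u_\eta^{\{\nu\}}-u_\eta\qquad\text{and}\qquad u_\eta^{\{\mu,\nu\}}-u_\eta^{\{\mu\}}$$
are nonzero multiples of $u_\nu$ and of $u_\nu+c_{\mu\nu}u_\mu$. By Lemma 2, they are independent exactly when $\nu$ is later than $\mu$. By (4) and Lemma 5, this test gives the same answer for $\kappa$ and $\alpha$. The same holds with the roles of $\mu$ and $\nu$ exchanged. ∎

The depths may still differ, so we count layers from the output. A neuron of $N_\ell$ has *height* $h=L-\ell$, and a neuron of $N'_\ell$ has height $L'-\ell$. We will use the following consequence of (5).

> $(\ast)$ Suppose that $\nu$ has maximal height in the support of $\delta^\alpha$, and that $\nu\leftrightarrow\kappa$. Then $\kappa=\alpha$ or $h(\kappa)<h(\alpha)$.

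Indeed, the right side of (5) then equals $\lambda\delta^\alpha_\nu\neq0$.

**Lemma 7.** *Each $\delta^\alpha$ is supported on neurons of height at most $h(\alpha)$.*

*Proof.* We use induction on $h(\alpha)$. Height zero is Lemma 5. Let $h(\alpha)\ge1$, let $\nu$ have maximal height in the support of $\delta^\alpha$, and suppose that $h(\nu)>h(\alpha)$.

Choose a neuron $\nu^+$ of height $h(\nu)-1$, which is hidden. Lemma 6 gives $\nu\leftrightarrow\kappa$ and $\nu^+\leftrightarrow\kappa^+$ with $h(\kappa^+)<h(\kappa)$. By $(\ast)$,
$$h(\kappa^+)<h(\kappa)\le h(\alpha)\le h(\nu^+).$$
By the induction hypothesis, $\delta^{\kappa^+}$ vanishes at $\nu^+$ and at all earlier neurons. Equation (5) for the relation $\nu^+\leftrightarrow\kappa^+$ and the derivative $\partial_{\kappa^+}$ now reads $1=0$, a contradiction. ∎

Applying Lemma 7 to (5) with $\alpha=\kappa$, we obtain
$$\nu\leftrightarrow\kappa\ \Longrightarrow\ h(\nu)\le h(\kappa),\quad\text{and }\ \lambda\,\delta^\kappa_\nu=1\ \text{ if the heights are equal.} \tag{7}$$

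**Lemma 8.** *The relation $\leftrightarrow$ is a height-preserving bijection between $H$ and $H'$. The factor $\lambda$ in (6) depends only on $\nu$.*

*Proof.* Let $j\ge1$. Assume inductively that $\leftrightarrow$ is a height-preserving bijection on the hidden neurons of height less than $j$, and that these neurons are in no other relation. The independent vectors $\delta^\alpha$ with $h(\alpha)<j$ then span all vectors supported on heights less than $j$, by Lemma 7 and a dimension count.

If $\theta$ has a hidden layer of height $j$, then so does $\theta'$, by (7). If neither has one, we are done. So let $\alpha\in H'$ have height $j$. By linear independence and Lemma 7, the maximal height in the support of $\delta^\alpha$ is exactly $j$. Let it be attained at $\nu_0$. By $(\ast)$ and the induction hypothesis, $\nu_0$ is related to $\alpha$ and to no other neuron.

For any other $\nu$ of height $j$, Lemma 6 applied to $\nu_0$ and $\nu$ gives $\nu\leftrightarrow\kappa$ with $h(\kappa)=j$. Then $\delta^\kappa_\nu\neq0$ by (7). By $(\ast)$, $\nu$ is related only to $\kappa$.

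Thus $\leftrightarrow$ defines a map between the layers of height $j$. It is onto because $\alpha$ was arbitrary, and injective by Lemma 6. By (7), no neuron of $\theta$ of greater height is related to this layer of $\theta'$. This completes the induction. Finally, $\lambda=1/\delta^\kappa_\nu$ by (7). ∎

### 4.4. Comparing the weights

*Proof of Theorem 4.* By Lemma 8 the architectures agree, and we identify matched neurons. Write $\lambda_\nu$ for the factor in (6). Put $\lambda_\eta=\rho$, and $\lambda_\mu=1$ for inputs. For the output neuron, regular points play the role of dual points. We show by induction on $\ell$ that $\lambda_\mu>0$ on the layers before $\ell$, and that for $\nu\in N_\ell$,
$$w'_{\mu\to\nu}=\lambda_\nu w_{\mu\to\nu}/\lambda_\mu,\qquad b'_\nu=\lambda_\nu b_\nu. \tag{8}$$
These identities give $z'_\nu=\lambda_\nu z_\nu$ on all of $\mathbb R^d$. For $\ell=1$ they follow from (6).

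Let $\ell\ge2$, $\nu\in N_\ell$ and $\mu\in N_{\ell-1}$. Take $p$ with $T(p)=\{\mu,\nu\}\cap H$. Near $p$, the function $z'_\nu-\lambda_\nu z_\nu$ is an affine function plus
$$\big(w'_{\mu\to\nu}|\lambda_\mu|-\lambda_\nu w_{\mu\to\nu}\big)\,\mathrm{ReLU}(z_\mu),$$
because $\mathrm{ReLU}(-t)=\mathrm{ReLU}(t)-t$. It vanishes near the dual points of $\nu$, and these occur on both sides of $\{z_\mu=0\}$. So the coefficient above is zero for every $\mu$.

Let $M=\{\mu\in N_{\ell-1}:\lambda_\mu<0\}$. It follows that, everywhere,
$$z'_\nu-\lambda_\nu z_\nu=b'_\nu-\lambda_\nu b_\nu-\lambda_\nu\sum_{\mu\in M}w_{\mu\to\nu}z_\mu .$$
Near a dual point of $\nu$, the left side vanishes, so $\sum_{\mu\in M}w_{\mu\to\nu}\nabla z_\mu=0$. If $M\neq\emptyset$, this sum is a nonzero polynomial in the weights by Lemma 2c), contradicting genericity. This is the cancellation that irreducibility excludes in [2]. Hence $M=\emptyset$, and (8) follows.

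At $\ell=L$ we obtain $R_{\theta'}=\rho R_\theta$. If $\rho>0$, then (8) is a rescaling. ∎

### 4.5. Proof of Theorem 1

Let $\theta$ be generic and exposed in $\Omega$. Let $\theta'$ have the same labels on $\Omega$, with $|E'|\le|E|$, and normalize both parameters. By Lemma 2b), $R_\theta$ takes both signs near each of its zeros. Hence $Z_{\theta'}\cap\Omega=Z_\theta\cap\Omega$.

Around a regular point in $\Omega$, take a small open half-ball on which $R_\theta>0$. It is covered by finitely many closed polyhedra that meet it, on each of which $R_{\theta'}$ equals some $z'^{\,a}_\eta$. One of them contains a $(d-1)$-dimensional part of the flat face. The corresponding function $z'^{\,a}_\eta$ vanishes there and is not identically zero, so it is an equation of the facet. By Lemma 4, $\theta'$ is generic. Theorem 4 applies, and the labels force $\rho>0$.

It remains to find $\Delta$. Exposure involves a bounded number of points, so the theorem fails at $\theta$ for some $\Omega$ only if it fails for a union of that many balls. There are finitely many competing architectures. By the Tarski–Seidenberg theorem, the set of parameters where the theorem fails is semialgebraic. It contains no generic parameter, so it has empty interior and lies in the zero set of a nonzero polynomial [16, Chapter 2]. ∎

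## 5. Identifiability for random networks

The law of $\theta$ has a density, so by Theorem 1 it suffices to prove exposure. We show that all pre-activations are nearly affine on a small ball of a subspace, and then apply Brouwer's fixed point theorem. Norms of vectors are Euclidean.

Let $c_1>0$ be a small constant depending on $\sigma$, and put
$$k=\lfloor c_1n/L^4\rfloor,\qquad\tau=c_1r,\qquad\beta=(k/n)^{1/4}\le c_1^{1/4}/L.$$
We may assume that $k\ge1$ and $n\ge3$, since otherwise the bound in Theorem 2 is vacuous for large $C$.

Identify $\mathbb R^k$ with the first $k$ input coordinates, and write $x=x_0+\sqrt d\,v$ with $v\in\mathbb R^k$ and $\|v\|\le\tau$. Let $\varphi_\ell(v)=|N_\ell|^{-1/2}(y_\nu(x))_{\nu\in N_\ell}$. For $\nu\in N_\ell$,
$$z_\nu(x)=\sqrt2\,\langle g_\nu,\varphi_{\ell-1}(v)\rangle+b_\nu,$$
where the $g_\nu$ are independent standard Gaussian vectors. Let $G_\ell$ be the matrix with rows $\sqrt{2/|N_\ell|}\,\mathbf 1_{z_\nu(x_0)>0}\,g_\nu^\top$. Put $J_0v=v$ and $J_\ell=G_\ell J_{\ell-1}$. The linearization error is
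$$D_\ell(v)=\varphi_\ell(v)-\varphi_\ell(0)-J_\ell v .$$
For $\nu\in N_\ell$ we then have
$$z_\nu(x)=z_\nu(x_0)+\langle\gamma_\nu,v\rangle+\xi_\nu(v), \tag{9}$$
with $\gamma_\nu=\sqrt2J_{\ell-1}^\top g_\nu$ and $\xi_\nu(v)=\sqrt2\langle g_\nu,D_{\ell-1}(v)\rangle$.

### 5.1. The nonlinear part is small

**Lemma 9.** *If $c_1$ is small enough, then for each $\nu\in\bar H$,*
$$\mathbb P\Big(\sup_{\|v\|\le\tau}|\xi_\nu(v)|>\tau\sqrt k/10\Big)\le4^{-k}.$$

*Proof.* We use the following form of Bernstein's inequality [17, Section 2.8]. Let $X_1,\dots,X_m$ be i.i.d. with $m\ge n$, where $|X_1|$ is bounded by the absolute value of an $\mathcal N(0,2s^2)$ variable. For $2\le q\le4k$,
$$\Big\|\Big(\tfrac1m\textstyle\sum_jX_j^2\Big)^{1/2}\Big\|_{L^q}\le(\mathbb EX_1^2)^{1/2}+C\beta s. \tag{10}$$
We apply it to one layer at a time, conditionally on the earlier ones.

The symmetry $(g_\nu,b_\nu)\mapsto-(g_\nu,b_\nu)$ gives $\mathbb E\|G_\ell y\|^2=\|y\|^2$ for fixed $y$. Together with the inequality
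$$(\mathrm{ReLU}(s)-\mathrm{ReLU}(t))^2+(\mathrm{ReLU}(-s)-\mathrm{ReLU}(-t))^2\le(s-t)^2,$$
it also shows that a layer does not increase the squared distance between $\varphi_{\ell-1}(v)$ and $\varphi_{\ell-1}(v')$ in expectation. Since $(1+C\beta)^L\le2$, inequality (10) yields
$$\|\varphi_\ell(v)-\varphi_\ell(v')\|_{L^{4k}}\le2\|v-v'\|,\qquad\|J_\ell(v-v')\|_{L^{4k}}\le2\|v-v'\|. \tag{11}$$

Next, $D_\ell=G_\ell D_{\ell-1}+|N_\ell|^{-1/2}(X_\nu)_\nu$, where
$$X_\nu=\mathrm{ReLU}(z+\zeta)-\mathrm{ReLU}(z)-\mathbf 1_{z>0}\,\zeta,\qquad z=z_\nu(x_0),\qquad\zeta=z_\nu(x)-z_\nu(x_0).$$
We have $|X_\nu|\le|\zeta|\mathbf 1_{|z|\le|\zeta|}$, and $\zeta$ does not depend on $b_\nu$. Integrating first over $b_\nu$ gives, conditionally on the earlier layers,
$$\mathbb EX_\nu^2\le\sigma^{-1}\mathbb E|\zeta|^3\le C\|\varphi_{\ell-1}(v)-\varphi_{\ell-1}(0)\|^3.$$
By (10) and (11),
$$\|D_\ell(v)\|_{L^{2k}}\le(1+C\beta)\|D_{\ell-1}(v)\|_{L^{2k}}+C\tau(\sqrt\tau+\beta).$$
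As $D_0=0$ and $\tau\le c_1L^{-2}$, we get $\|D_\ell(v)\|_{L^{2k}}\le\epsilon\tau$, with $\epsilon=Cc_1^{1/4}<1$. Since $g_\nu$ is independent of $D_{\ell-1}$, this and (11) give
$$\|\xi_\nu(v)\|_{L^{2k}}\le C\sqrt k\,\epsilon\tau,\qquad\|\xi_\nu(v)-\xi_\nu(v')\|_{L^{2k}}\le C\sqrt k\,\|v-v'\|.$$

For $j\ge0$, take a net of the ball with mesh $2^{-j}\epsilon\tau$ and at most $(3\cdot2^j/\epsilon)^k$ points. The $L^{2k}$ norm of a maximum of $m$ variables is at most $m^{1/(2k)}$ times their largest $L^{2k}$ norm. Telescoping the continuous function $\xi_\nu$ along these nets gives
$$\Big\|\sup_v|\xi_\nu(v)|\Big\|_{L^{2k}}\le C\sqrt k\,\epsilon\tau\sum_{j\ge0}2^{-j}(3\cdot2^j/\epsilon)^{1/2}\le C'\sqrt\epsilon\;\tau\sqrt k.$$
For small $c_1$ this is at most $\tau\sqrt k/20$, and Markov's inequality concludes. ∎

### 5.2. Proof of Theorem 2

Fix a unit vector $v$. By Bernstein's inequality, layer $\ell$ multiplies $\|J_{\ell-1}v\|^2$ by a factor within $1\pm1/(10L)$, except with probability $2e^{-cn/L^2}$. Take a union bound over the layers and over a $1/4$-net of the sphere with at most $9^k$ points. For small $c_1$, this gives
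$$\|J_\ell^\top J_\ell-I\|_{\mathrm{op}}\le1/4\quad\text{for all }\ell<L,$$
except with probability $2Le^{-k}$.

Conditionally on the earlier layers, $z_\nu(x_0)$ for $\nu\in N_{\ell+1}$ is centered Gaussian with variance $s_\ell^2=2\|\varphi_\ell(0)\|^2+\sigma^2$. Bernstein's inequality gives $s_\ell^2\le(1+1/L)s_{\ell-1}^2+\sigma^2$ for all $\ell$, except with probability $Le^{-k}$. In that case $s_\ell^2\le CL$. So $|z_\nu(x_0)|\le\tau\sqrt k/10$ for all $\nu\in\bar H$, except with probability $C|H|e^{-c\tau^2k/L}$.

Now fix a set $T$ of at most four hidden neurons, and reveal the vectors $\gamma_\nu$, $\nu\in T+\eta$, in the order of the layers. When the bound on $J_{\ell-1}$ holds, $\gamma_\nu$ is conditionally centered Gaussian with covariance between $\frac32I$ and $\frac52I$. Outside a further event of probability $Ce^{-ck}$,
$$\tfrac54k\le\|\gamma_\nu\|^2\le3k,\qquad|\langle\gamma_\nu,\gamma_\mu\rangle|\le k/16\quad(\mu\ne\nu).$$
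The matrix $\Gamma$ with these rows then satisfies $\Gamma\Gamma^\top\succeq kI$. It has a right inverse $\Gamma^+$ of norm at most $k^{-1/2}$.

When these bounds and those of Lemma 9 hold, the continuous map
$$v\longmapsto-\Gamma^+\big(z_\nu(x_0)+\xi_\nu(v)\big)_{\nu\in T+\eta}$$
sends the ball of radius $\tau$ into the ball of radius $\tau/\sqrt5$. It has a fixed point by Brouwer's theorem. By (9), all neurons of $T$ and the output vanish at the corresponding input, which lies in the required ball.

There are at most $|H|^4$ sets $T$, and $\tau^2k/L\ge c\,r^2n/L^5$. A union bound completes the proof. ∎

## References

1. C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.
2. P. Stock and R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. arXiv:2107.09370.
3. J. Bona-Pellissier, F. Malgouyres and F. Bachoc. Local identifiability of deep ReLU neural networks: the theory. *NeurIPS*, 2022.
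4. D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.
5. M. Phuong and C. Lampert. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.
6. J. Bona-Pellissier, F. Bachoc and F. Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. arXiv:2112.12982.
7. J. E. Grigsby, K. Lindsey and D. Rolnick. Hidden symmetries of ReLU networks. *ICML*, 2023.
8. M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
9. Y. Chen, X. Dong, J. Guo, Y. Shen, A. Wang and X. Wang. Hard-label cryptanalytic extraction of neural network models. *ASIACRYPT*, 2024.
10. N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez and A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. *EUROCRYPT*, 2025.
11. J. E. Grigsby and K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. arXiv:2008.09052.
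12. M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. Preprint, 2022.
13. S. Gortler, L. Theran and D. Thurston. Generic unlabeled global rigidity. *Forum Math. Sigma*, 2019.
14. P. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.
15. K. He, X. Zhang, S. Ren and J. Sun. Delving deep into rectifiers. *ICCV*, 2015.
16. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Proof of Lemma 1

Choose affine functions $\psi_\nu$ on $\mathbb R^5$, for $\nu\in\bar H$, such that any five have independent slopes. In each hidden layer, select five disjoint pairs of neurons $(\nu_i^+,\nu_i^-)$. Let $\hat x_0$ be the first five input coordinates. For $\nu\in N_\ell$, set $z_\nu=\psi_\nu(\hat x_{\ell-1})$, except that
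$$z_{\nu_i^-}=-z_{\nu_i^+}+\epsilon\,\psi_{\nu_i^-}(\hat x_{\ell-1}).$$
Define $\hat x_\ell\in\mathbb R^5$ by the five equations $\psi_{\nu_i^+}(\hat x_\ell)=y_{\nu_i^+}-y_{\nu_i^-}$. It is an affine function of the outputs of layer $\ell$, so these formulas define a network. As $\epsilon\to0$, each $\hat x_\ell$ converges to $\hat x_0$ locally uniformly.

For $|T|\le4$, consider the system $z_\nu=0$, $\nu\in T+\eta$. Whenever $T$ contains a whole pair, replace $z_{\nu_i^-}$ with $(z_{\nu_i^+}+z_{\nu_i^-})/\epsilon$. The resulting equivalent system converges locally uniformly to a surjective affine one. The fixed point argument of Section 5.2 gives a solution for small $\epsilon$. Once $\epsilon$ is fixed, it also gives one for all nearby parameters. There are finitely many sets $T$, which proves the lemma. ∎

## Appendix B. Proof of Theorem 3

We use three standard facts about a semialgebraic set $Y$ [16]:

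- if $Y$ is countable, it is finite;
- if $Y$ is nonempty, then $\dim(\overline Y\setminus Y)<\dim Y$;
- if $Y$ is defined over $\mathbb Q$, the coordinates of each of its points generate a field of transcendence degree at most $\dim Y$.

Let $\theta$ be generic and, without loss of generality, normalized. The slope of each facet equation has a nonzero last coordinate. Call a *probe* a regular point $p=(q_p,t_p)\in Z_\theta\cap\Omega$ with $q_p\in\mathbb Q^{d-1}$. Probes are dense in $Z_\theta\cap\Omega$. Their last coordinates generate a field over which all facet hyperplanes in $\Omega$ are defined. By the proof of Lemma 4, this field is $\mathbb Q(\theta)$. Choose a set $P_0$ of $|E|$ probes whose last coordinates are algebraically independent.

**Step 1: finitely many candidates.** Say that $\theta'$ *crosses* at $x$ in direction $s\in\{\pm1\}$ if $R_{\theta'}(x)=0$ and $s\,\partial z'^{\,a}_\eta/\partial x_d>0$ for some pattern $a$ that agrees with the signs of the nonzero pre-activations at $x$.

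Let $\mathcal C$ be the set of normalized parameters that cross at every point of $P_0$. For $\theta'\in\mathcal C$, we have $t_p\in\mathbb Q(\theta')$ for all $p\in P_0$. By Fact 1, $\theta'$ is generic and algebraic over $\mathbb Q(t_p:p\in P_0)$. So $\mathcal C$ is countable and semialgebraic, hence finite.

**Step 2: eliminating the wrong candidates.** For $p\in Z_\theta$, let $A(p)$ be the affine space $\{u_\nu=0\text{ for all }\nu\in T(p)+\eta\}$. Call $p$ *typical* if every function $z'^{\,a}_\kappa$, with $\theta'\in\mathcal C$, that vanishes at $p$ vanishes on all of $A(p)$. Near $p$, this excludes only finitely many proper affine subspaces of $A(p)$. So we may take the witnesses to be typical. If a candidate vanishes at a typical point $p$, then $|T'(p)|\le|T(p)|$ by Lemma 2a).

Given a typical point $p$, choose a typical probe in each facet at $p$. Take these probes so close to $p$ that any candidate vanishing at them also vanishes at $p$, and that they lie in the candidate's facets at $p$. This is possible because $\mathcal C$ is finite. Since the probes are typical, all $2^{|T(p)|}$ facet hyperplanes of $\theta$ at $p$ are then facet hyperplanes of the candidate at $p$. By the bound on $|T'(p)|$, there are no others.

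Apply this construction at each witness $p$. Apply it also at one typical point, sufficiently close to $p$, in the relative interior of each intersection of two adjacent facets at $p$. There are at most $32$ such intersections. Each needs two probes, and these also serve as the probes for $p$.

For a candidate that vanishes at these probes, the facet hyperplanes at $p$ and their adjacencies agree with those of $\theta$. Corresponding facets are orthants of one hyperplane, bounded by the same affine subspaces, and they share an interior point. So they coincide near $p$.

Let $P$ consist of $P_0$ and all these probes. There are at most $|E|+\frac12\sum_{\ell=1}^{L-1}|N_\ell|^2$ witnesses, with at most $64$ probes each, which gives the bound on $|P|$. By Theorem 4, a normalized parameter that crosses at each point of $P$ in the same direction as $\theta$ is equivalent to $\theta$.

**Step 3: stability.** Put $t=(t_p)_{p\in P}$. For a normalized $\tilde\theta$ near $\theta$, the patterns near the probes are unchanged. The last coordinates $t(\tilde\theta)$ of the nearby zeros on the lines $\{q_p\}\times\mathbb R$ are rational functions of the free coordinates. By the choice of $P_0$ and the Jacobian criterion for algebraic independence, this map is an immersion at the generic point $\theta$. So there is a box $\mathcal B$ around $\theta$ in the free coordinates, with rational corners, on which
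$$\|\tilde\theta-\theta\|\le C\|t(\tilde\theta)-t\|_\infty. \tag{12}$$

Let $Y$ be the set of $s\in\mathbb R^P$ for which some normalized parameter, not equivalent to any element of $\mathcal B$, crosses at each $(q_p,s_p)$ in the direction in which $\theta$ crosses at $p$. This set is semialgebraic over $\mathbb Q$. It lies in finitely many rational images of the set of normalized parameters, so $\dim Y\le|E|$. By Step 2, $t\notin Y$. Since $\mathbb Q(t)$ has transcendence degree $|E|$, we also have $t\notin\overline Y\setminus Y$. Thus $t$ is at positive distance from $Y$.

Finally, let $\theta'$ have the labels of $\theta$ at all points $p\pm\varepsilon e_d$, with $\varepsilon$ small. It crosses in the required direction at its first zero on each segment $[p-\varepsilon e_d,p+\varepsilon e_d]$. If $\varepsilon<\operatorname{dist}_\infty(t,Y)$, it must therefore be equivalent to some $\theta''\in\mathcal B$. The labels give $\|t(\theta'')-t\|_\infty\le\varepsilon$, and (12) concludes the proof. ∎
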